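# On the Necessity of the Squared Logarithm in Solving Convex Min-Min Problems to High Accuracy with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex min-min problems in which one group of variables has small dimension $d$, and the objective is smooth and strongly convex, with condition number $\kappa$, in the other group, of dimension $n$. The nested scheme of Gladin, Alkousa and Gasnikov keeps a constant number of $n$-dimensional vectors and computes $\mathcal O(d\sqrt\kappa\ln^2(1/\varepsilon))$ gradients. We prove that no randomized first-order method with at most $c\,dn\ln(1/\varepsilon)$ bits of memory can improve this bound by more than a factor $\mathcal O(\ln d)$. The result holds for $d,\kappa\ge16$ in high dimension and at high accuracy: $n\ge d^2\kappa^{3/2}\ln^2(1/\varepsilon)$ and $\varepsilon\le n^{-300}$. The memory threshold is sharp up to a constant factor. In the same regime, for Lipschitz problems with an inactive inner constraint (the hard instances among them), $\mathcal O(dn\ln(1/\varepsilon))$ bits allow one factor $\ln(1/\varepsilon)$ to be replaced by $\ln(d\kappa)$.

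## 1. Introduction

Many methods for structured convex optimization place one linearly convergent method inside another. Each level contributes a factor $\ln(1/\varepsilon)$ to the complexity. The second factor is usually regarded as an artifact, which warm starts and a better choice of the inner accuracy should remove.

One setting in which such schemes arise is the min-min problem
$$\min_{x\in Q_x}\min_{y\in Q_y}F(x,y),\qquad Q_x\subset\mathbb R^d,\quad Q_y\subset\mathbb R^n,\quad d\ll n.\tag{1}$$
Here $F$ is jointly convex and, for each fixed $x$, is $L$-smooth and $\mu$-strongly convex in $y$. Put $\kappa=L/\mu$. Gladin, Alkousa and Gasnikov [1] apply Vaidya's method [2] in $x$ and the fast gradient method in $y$. With the logarithms written out, their scheme needs
$$\mathcal O\big(d\sqrt\kappa\,\ln^2(1/\varepsilon)\big)\tag{2}$$
evaluations of $\nabla_yF$ for small $\varepsilon$. It stores only $\mathcal O(1)$ vectors of length $n$.

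Kovalev, Gasnikov and Malinovsky [3] compare (2) with the single-group lower bounds $\Omega(d\ln(1/\varepsilon))$ and $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ of [4], and note that these may not be tight. The lack of lower bounds for min-min problems is also pointed out in [5]. For two neighboring classes the squared logarithm has been removed. This was done in [3] for objectives that are smooth and strongly convex in both groups, and by Fomin and Gasnikov [6] for the saddle-point counterpart of (1).

In this paper we show that for problem (1) the second logarithm cannot be removed without storing about $d$ long vectors. In high dimension and at high accuracy (conditions (4) below), every randomized method with at most $c\,dn\ln(1/\varepsilon)$ bits of memory needs
$$\Omega\big(d\sqrt\kappa\,\ln^2(1/\varepsilon)/\ln d\big)$$
oracle calls, see Theorem 1. Thus, at this memory level, (2) is optimal up to the factor $\ln d$, and the two logarithms really do multiply. To show that the memory restriction is needed, we also give a method that stores $\mathcal O(d)$ vectors and makes $\mathcal O(d\sqrt\kappa\ln(d\kappa)\ln(1/\varepsilon))$ calls on the same class, see Theorem 2.

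The question of memory in convex optimization was posed in [7]. Lower bounds were obtained in [8–11], and in [12] for feasibility problems at high accuracy. They concern nonsmooth problems and memory at most about quadratic in the dimension. They give nothing when applied to the group $x$, since our methods can store the entire history of a cutting-plane method in $\mathbb R^d$. The number of stored warm starts that projected gradient descent needs in parametric problems is studied in [13].

The proof borrows several known ideas.

- Cutting a run into windows and taking a union bound over memory states goes back to Borodin and Cook [14].
- Hiding the informative part of a function near an unknown subspace comes from [8], and nested hard functions come from [4].
- The reduction of adaptive matrix-vector products to Gaussian Krylov spaces was developed in [15, 16]. We use Shamir's version [17].
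- The conditioning arguments for Wishart and Wigner matrices are from [18, 19].

The bounds of [16, 17] concern one right-hand side and constant probability. We need $\Omega(d)$ right-hand sides chosen by the method, and probability $\varepsilon^{\Omega(dn)}$. We also need an objective that makes even a randomized method solve these systems over and over.

Section 2 lists the known results that we use. Section 3 gives the model, the hard functions and the theorems. The proofs are in the Appendix.

## 2. Tools used

Norms are Euclidean or spectral. For a matrix $X$ we put $\operatorname{vol}X=\sqrt{\det X^\top X}$.

### 2.1. Fast gradient method

Let $g$ be $\kappa$-smooth and $1$-strongly convex on $\mathbb R^n$, with minimizer $y_*$. Run the fast gradient method with constant momentum, rounding each iterate with an error of norm at most $\varrho$. Such rounding is a gradient error of norm at most $\kappa\varrho$, so [20, Proposition 4] gives
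$$\|y^t-y_*\|\le\sqrt{2\kappa}\,(1-\kappa^{-1/2})^{t/2}\|y^0-y_*\|+4\kappa^{3/2}\varrho.\tag{3}$$

### 2.2. Center of gravity method

Let $P\subset\mathbb R^d$, $d\ge2$, be a convex body with centroid $c$. The Minkowski–Radon inequality [21] states that $\max_{x\in P}\langle g,x-c\rangle\ge\frac1d\max_{x\in P}\langle g,c-x\rangle$.

By Grünbaum's theorem [22], a half-space containing $c$ contains at least $1/e$ of the volume of $P$. For $p\in P$, the point $w=c+(p-c)/d$ is the centroid of $(1-1/d)P+p/d\subset P$. Hence a half-space containing $w$ contains at least $1/(4e)$ of the volume.

Let $P$ lie in the unit ball, and fix $\rho>0$. For $g\ne0$ and such a point $w$, the *cut* $(g,w)$ intersects $P$ with $\{\langle a,x\rangle\le a_0\}$. Here $a$ and $a_0$ are roundings, to within $\rho/4$, of $g/\|g\|$ and $\langle g,w\rangle/\|g\|-\rho/2$. The cut removes all points with $\langle g,x-w\rangle>0$.

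Fix a ball $\mathcal B$ of radius $2\rho$ inside the unit ball. Call the cut *valid* if $\langle g,x-w\rangle\le0$ on $\mathcal B$. A valid cut retains the concentric ball of radius $\rho$. Starting from the unit ball, one can therefore make only $\mathcal O(d\ln(1/\rho))$ valid cuts in a row, and they occupy $\mathcal O(d^2\ln^2(d/\rho))$ bits.

### 2.3. Random matrices

The first three facts follow from rotation invariance [17–19]. The fourth is classical.

**(R1)** Let $U$ be a Haar orthogonal matrix. Suppose that adaptive products with $U$ and $U^\top$ have revealed its restriction to a subspace $\mathcal L$. Then $U$ is conditionally a uniformly random isometry from $\mathcal L^\perp$ to $(U\mathcal L)^\perp$.

**(R2)** Let $W=\Gamma^\top\Gamma$, where $\Gamma$ is standard Gaussian with $\nu$ rows (a Wishart matrix with $\nu$ degrees of freedom). For a unit vector $v$ we have $W=ww^\top+W'$ with $w=\sqrt Xv+g$. Here $X\sim\chi^2_\nu$, $g$ is standard Gaussian on $v^\perp$, $W'$ is Wishart on $v^\perp$ with $\nu-1$ degrees of freedom, and the three are independent.

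**(R3)** Let $Z=(G+G^\top)/\sqrt2$ with $G$ standard Gaussian (a Wigner matrix). Let orthonormal vectors $e_1,e_2,\dots$ be chosen adaptively, and let $\Pi_j$ project onto $\{e_1,\dots,e_{j-1}\}^\perp$. Given $Ze_1,\dots,Ze_{j-1}$, the vector $\Pi_jZe_j$ has law $\mathcal N(0,\Pi_j+e_je_j^\top)$.

**(R4)** For a positive integer $p<\nu/2$, $\mathbb E(\chi^2_\nu)^{-p}=\prod_{i=1}^p(\nu-2i)^{-1}$. For a $D\times D$ Wishart matrix with $\nu>D+1$, $\mathbb E\operatorname{tr}W^{-1}=D/(\nu-D-1)$.

## 3. Problem statement and results obtained

We normalize $\mu=1$, $Q_x=\{\|x\|\le1\}$ and $Q_y=\{\|y\|\le2\}$. The class $\mathcal F$ consists of the convex functions $F$ on $\mathbb R^d\times\mathbb R^n$ with two properties:

- for each $x\in Q_x$, the function $F(x,\cdot)$ is $\kappa$-smooth and $1$-strongly convex on $\mathbb R^n$, and its minimizer $y(x)$ lies in $Q_y$;
- $F$ is $3\kappa$-Lipschitz on $Q_x\times Q_y$, and $|F(0,0)|\le1$.

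All such functions satisfy the assumptions of [1]. Put $f(x)=F(x,y(x))$ and $f_*=\min_{Q_x}f$. An *$\varepsilon$-solution* is a point $\hat x\in Q_x$ with $f(\hat x)\le f_*+\varepsilon$. An oracle call, at any point of $\mathbb R^d\times\mathbb R^n$, returns the exact value of $F$ and a subgradient $(\partial_xF,\nabla_yF)$.

**Definition 1** (cf. [7, 8]). A *method with $M$ bits and $N$ calls* has a state in $\{0,1\}^M$, initially zero, and a random seed that it may reread freely. Its $t$-th query is a function of $t$, the seed and the state. The next state is a function of these and the oracle answer. The output is a function of the seed and the state after $N$ calls. All these functions are arbitrary measurable maps.

Throughout we assume
$$16\le d\le n,\qquad\kappa\ge16,\qquad n\ge d^2\kappa^{3/2}\ln^2(1/\varepsilon),\qquad\varepsilon\le n^{-300}.\tag{4}$$
For fixed $d$ and $\kappa$, a suitable $n$ exists for every sufficiently small $\varepsilon$. No numerical constant below is optimized.

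**Theorem 1.** *Assume (4) and $M\le dn\ln(1/\varepsilon)/1200$. Suppose that a method with $M$ bits and $N$ calls returns an $\varepsilon$-solution with probability at least $1/2$ for every $F\in\mathcal F$. Then, for an absolute constant $c>0$,*
$$N\ge c\,\frac{d\sqrt\kappa\,\ln^2(1/\varepsilon)}{\ln d}.$$
*This remains true if $F$ is also required to be $\kappa$-smooth jointly in $(x,y)$.*

The theorem follows from three statements. The first concerns the inner problem. Let $B:\mathbb R^d\to\mathbb R^n$ pad a vector with zeros.

**Statement 1.** *Let $J\ge2$ be even, $1\le k\le d\le T$ and $n\ge16T^2J$. There is a random symmetric $n\times n$ matrix $K$, with singular values in $[1,3J/2]$, that has the following property. Let a deterministic procedure compute $Kv_1,\dots,Kv_T$ adaptively, and let $\alpha>0$. Consider the event that there exist $X\in\mathbb R^{d\times k}$ and $Y\in\mathbb R^{n\times k}$ such that*

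- *the columns of $Y$ lie in $\operatorname{span}(v_1,\dots,v_T)$;*
- *the columns of $KY-BX$ have norm at most $1$;*
- *$\operatorname{vol}X\ge\alpha$.*

*This event has probability at most $2\cdot4^T\,(n^ke^{3T/J}/\alpha)^{n/8}$.*

We now define the hard functions. Put $\zeta=\varepsilon^{1/15}$, $\ell=\ln(1/\zeta)$ and
$$k=\lfloor d/4\rfloor,\qquad J=2\lfloor\sqrt\kappa/4\rfloor,\qquad T_0=\lfloor kJ\ell/6\rfloor,\qquad S=\lfloor\ell/(40\ln d)\rfloor.$$
For the *stages* $s=1,\dots,S$, put $\delta=d^{-10}$ and
$$\rho_s=d^{-3}\delta^s,\qquad\Delta_s=\delta^s\rho_s^2,\qquad c_s=\tfrac14\textstyle\sum_{i<s}\Delta_i.$$
Conditions (4) imply
$$\zeta\le n^{-20}\le d^{-40},\quad S\ge1,\quad T_0\ge d,\quad\max\{64T_0^2J,\ \kappa S,\ ST_0\}\le n,\quad\Delta_S\ge100\zeta.\tag{5}$$

Take $K$ from Statement 1 with $T=2T_0$. Independently for each stage, draw a standard Gaussian $d\times(d+1)$ matrix $\Gamma_s=(\gamma_s\,|\,\Gamma'_s)$, with first column $\gamma_s$, and a Wigner matrix $Z_s$ of order $d+n$. Condition them on
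$$\|\Gamma_s\|\le d^2,\qquad\|(\Gamma'_s)^{-1}\|\le d^2,\qquad\|Z_s\|\le10n.\tag{6}$$
Let $a_0=0$ and $a_s=a_{s-1}-\delta^s(\Gamma_s')^{-1}\gamma_s$. For $z=(x,u)\in\mathbb R^d\times\mathbb R^n$, define
$$\nu_s(z)=\big(\|\Gamma'_s(x-a_s)\|^2+\|u\|^2\big)^{1/2},\qquad\mathcal E_s=\{z:\nu_s(z)\le\rho_s\},$$
$$\phi_s(z)=c_s+\delta^s\nu_s(z)^2+\tfrac12\zeta^2z^\top Z_sz,$$
$$\Phi_s(z)=\max\Big\{\textstyle\sum_{i\le s}\pi_i\phi_i(z)-\frac\zeta2\|\pi\|^2:\ \pi\in\mathbb R^s_+,\ \sum_i\pi_i=1\Big\}.$$
The objective is
$$F(x,y)=\tfrac12\|r\|^2+\zeta^{14}\,\Phi_S(x,\zeta^{-6}r),\qquad r=Ky-Bx.\tag{7}$$

**Statement 2.** *The function (7) belongs to $\mathcal F$ and is jointly $\kappa$-smooth. The ellipsoids satisfy $\{\|z\|<1\}\supset\mathcal E_1\supset\dots\supset\mathcal E_S$, and $\Phi_S=\Phi_s$ outside $\mathcal E_s$. Every $\varepsilon$-solution satisfies $(\hat x,0)\in\mathcal E_S$.*

**Definition 2.** Apply the Gram–Schmidt process to $z_1,\dots,z_t\in\mathbb R^d\times\mathbb R^n$, skipping dependent vectors, to obtain $e_j=(p_j,u_j)$. In order, *mark* $p_j$ if its distance from the span of the previously marked vectors exceeds $\zeta^3$. The *$x$-rank* of the sequence is the number of marked vectors.

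**Statement 3.** *Fix the stages before $s$. Let a deterministic procedure with unlimited memory query $\phi_s$ and $\nabla\phi_s$ adaptively at $z_1,\dots,z_{T_0}$. The probability that, for some $t$, we have $z_t\in\mathcal E_s$ while $z_1,\dots,z_t$ has $x$-rank at most $k$, is at most $0.05$.*

Informally, $F$ has a narrow valley along $y=K^{-1}Bx$, which contains $S$ nested $d$-dimensional problems. Each is revealed only when the previous one has been solved. The matrix $Z_s$ masks the $s$-th problem until the method has produced $\Omega(d)$ directions of the valley to high accuracy. A method that cannot store these directions must compute them again at most of the stages, at a cost of $T_0$ calls each time.

### 3.1. Methods with small and large memory

In both approaches below, long vectors are rounded toward zero to a grid of mesh $\varepsilon^{\mathcal O(1)}$. Points of $\mathbb R^d$ are not stored. They are recomputed from the list of cuts and branch decisions, with a fixed rule for ties.

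**Approach 1** (the scheme of [1], with centroids in place of volumetric centers). Start from $P=Q_x$. At the centroid $c$ of $P$, use the fast gradient method to find $y\in Q_y$ with $\|y-y(c)\|\le\varepsilon/(16\kappa)$, and make the cut $(\partial_xF(c,y),c)$. After $\mathcal O(d\ln(1/\varepsilon))$ steps, or when no further step is defined, return the centroid with the smallest observed value.

The second approach keeps numbers $\Delta$ and $\bar f$, a set $P$, and points $(x_i,y_i)\in Q_x\times Q_y$, $i=0,\dots,d$, with affinely independent $x_i$. Let $\beta_i(x)$ be the barycentric coordinates of $x$. Put $b(x)=\sum_i|\beta_i(x)|$ and $\bar y(x)=\sum_i\beta_i(x)y_i$, and let $A$ be the linear part of $\bar y$.

To *probe* $x$, run $\mathcal O(\sqrt\kappa\ln(d\kappa))$ steps of the fast gradient method on $F(x,\cdot)$, starting from the projection of $\bar y(x)$ onto $Q_y$. Let $y$ be the rounded projection of the result onto $Q_y$, and put
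$$v=F(x,y),\qquad g=\partial_xF(x,y)+A^\top\nabla_yF(x,y).$$

**Approach 2** (affine warm starts). Start with $P=Q_x$, $\Delta=15\kappa$, $x_0=0$, the coordinate vectors as $x_1,\dots,x_d$, all $y_i=0$, and $\bar f=F(0,0)$. The number $\bar f$ is always rounded up, by at most $\varepsilon/4$. While $\Delta>\varepsilon$, let $c$ be the centroid of $P$, let $p$ maximize $b$ on $P$, and do the following.

1. If $b(p)>24d^2$, let $w$ be whichever of $c$ and $c+(p-c)/d$ has the larger value of $b$. Probe $x=x_0+6d(w-x_0)/b(w)$.
   - If $v>\bar f+2\Delta$, make the cut $(g,w)$.
   - Otherwise *exchange*: replace $(x_i,y_i)$ by $(x,y)$, where $i\ge1$ maximizes $|\beta_i(x)|$.
2. If $b(p)\le24d^2$, probe $c$ and put $h=\max_{x\in P}\langle g,c-x\rangle$.
   - If $h>\Delta/10$, make the cut $(g,c+(p'-c)/d)$, where $p'$ maximizes $\langle g,\cdot\rangle$ on $P$.
   - Otherwise *contract*: replace each $(x_i,y_i)$ by $\frac34(c,y)+\frac14(x_i,y_i)$. Then replace the point with the largest $|\beta_i(c)|$ by $(c,y)$ and give it index $0$. Set $\bar f=v$ and halve $\Delta$.

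Return $x_0$. The exchange rule is the one used for barycentric spanners in [23].

**Theorem 2.** *Assume (4). Both approaches find an $\varepsilon$-solution for every $F\in\mathcal F$. Approach 1 uses $\mathcal O(n\ln(1/\varepsilon))$ bits and $\mathcal O(d\sqrt\kappa\ln^2(1/\varepsilon))$ calls. Approach 2 uses $\mathcal O(dn\ln(1/\varepsilon))$ bits and $\mathcal O(d\sqrt\kappa\ln(d\kappa)\ln(1/\varepsilon))$ calls.*

**Remark.** Once $d$ exceeds an absolute constant, Approach 1 meets the memory restriction of Theorem 1. It is then optimal in that class of methods up to a factor $\mathcal O(\ln d)$. Approach 2 goes below the bound of Theorem 1 when $\ln(1/\varepsilon)\gg\ln d\cdot\ln(d\kappa)$. So the constant $1/1200$ cannot be replaced by an arbitrarily large one.

## 4. Conclusion

We have examined how far the estimate (2) of [1] can be improved. Under conditions (4), memory for a small constant fraction of $d$ long vectors reduces it by at most a factor $\mathcal O(\ln d)$. Memory for $\mathcal O(d)$ vectors makes the number of calls linear in $\ln(1/\varepsilon)$.

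We do not know whether the factor $\ln d$ can be removed from Theorem 1. Moderate accuracy and the finite-sum setting of [1] are not covered. The lower bound uses strong convexity in the sense of [1], that is, for each fixed $x$. It makes no claim about the narrower class in which $F-\frac\mu2\|y\|^2$ is jointly convex, such as partially regularized logistic regression.

## Appendix

### Proof of Statement 1

*The spectrum.* Let $\mathcal C_J$ be the Chebyshev polynomial of degree $J$, and put $\theta_i=i/(2T)-1/2$ for $i=1,\dots,2T$. The equation $\mathcal C_J(w)=\theta_i$ has $J$ distinct roots in $(-1,1)$. Since $J$ is even, $|\mathcal C_J(\sin\varphi)|=|\cos J\varphi|$. So every root has modulus at least $\sin(\pi/(3J))\ge2/(3J)$. Let $\lambda_{i1},\dots,\lambda_{iJ}$ be the reciprocals of these roots.

Let $m$ be the largest multiple of $4$ with $2TJm\le n$. Then $m\ge8T\ge4(d+T)$ and $TJm\ge n/4$. Let $\Lambda$ be diagonal, with each $\lambda_{ij}$ repeated $m$ times and the remaining entries equal to $1$. Put $K=U\Lambda U^\top$ with Haar $U$.

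We claim that every polynomial $q$ of degree at most $T$ with $q(0)\ne0$ satisfies
$$\prod_{j=1}^J|q(\lambda_{ij})|\ge|q(0)|^Je^{-3T}\quad\text{for at least }T\text{ indices }i.\tag{8}$$
Write $q(\lambda)=q(0)\prod_{l=1}^T(1-\omega_l\lambda)$ with $\omega_l\in\mathbb C$. Factoring $\mathcal C_J-\theta_i$ gives
$$\prod_jq(\lambda_{ij})=\frac{q(0)^J\,\psi(\theta_i)}{(\theta_i-\mathcal C_J(0))^T},\qquad\psi(\theta)=\prod_{l=1}^T(\theta-\mathcal C_J(\omega_l)).$$
The polynomial $\psi$ is monic of degree $T$. Lagrange's formula for its leading coefficient, at any $T+1$ of the nodes $\theta_i$, yields
$$1\le\max|\psi(\theta_i)|\sum_{l=0}^T\frac{(2T)^T}{l!\,(T-l)!}\le(4e)^T\max|\psi(\theta_i)|,$$
where the maximum is over those nodes. Hence at most $T$ nodes have $|\psi(\theta_i)|<(4e)^{-T}$. Since $|\theta_i-\mathcal C_J(0)|\le3/2$ and $6e<e^3$, (8) follows.

*Gaussian representation.* We follow [17, Lemma 4], with $d$ initial vectors instead of one. Let $R=(G_0^\top G_0)^{1/2}$ for an independent standard Gaussian $n\times d$ matrix $G_0$. By the polar decomposition, the columns $g_1,\dots,g_d$ of $U^\top BR$ are independent standard Gaussian vectors. Put $\hat v_t=U^\top v_t$ and
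$$\mathcal L_t=\operatorname{span}\{g_1,\dots,g_d,\hat v_1,\Lambda\hat v_1,\dots,\hat v_t,\Lambda\hat v_t\}.$$

Condition on the restriction of $U$ to $\mathcal L_{t-1}$ and on all auxiliary variables drawn so far. This determines $v_t$. By (R1), the component of $\hat v_t$ orthogonal to $\mathcal L_{t-1}$, if nonzero, has a uniformly distributed direction. Multiply this direction by an independent $\chi_{n-\dim\mathcal L_{t-1}}$ variable, add an independent standard Gaussian vector of $\mathcal L_{t-1}$, and call the result $g_{d+t}$. If the component is zero, draw $g_{d+t}$ afresh.

In both cases $g_{d+t}$ is conditionally standard Gaussian, and $\hat v_t\in\mathcal L_{t-1}+\mathbb Rg_{d+t}$. Thus $G=(g_1,\dots,g_{d+T})$ is a standard Gaussian matrix. By induction, $\hat v_t$ is a linear combination of the columns of $G$ and of $\Lambda\hat v_1,\dots,\Lambda\hat v_{t-1}$. For $\hat V=(\hat v_1,\dots,\hat v_T)$ this reads
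$$\hat V=GC+\Lambda\hat V\Theta,$$
where $C$ and $\Theta$ are random matrices and $\Theta$ is strictly upper triangular.

*Reduction to one polynomial.* The event in the statement depends only on $U$, so it is independent of $R$. Since $\mathbb E\|R\|^2\le nd$, we have $\mathbb P(\|R\|\le n)\ge1/2$. At the cost of a factor $2$, we may therefore bound the probability that the event occurs and $\|R\|\le n$. Assume both.

Write $U^\top Y=\hat VE$, and let $P_0$ be $R^{-1}X$ padded with $T$ zero rows. Let $G_\lambda$ consist of the $m$ rows of $G$ that belong to the eigenvalue $\lambda=\lambda_{ij}$. The corresponding rows of $U^\top(BX-KY)$ form the matrix $G_\lambda P(\lambda)$, where
$$P(\lambda)=P_0-\lambda C(I-\lambda\Theta)^{-1}E.$$
Let the columns of $O$ be an orthonormal basis of the range of $P_0$. Since $\det(I-\lambda\Theta)=1$, the Schur complement formula gives
$$q(\lambda):=\det\big(O^\top P(\lambda)\big)=\det\begin{pmatrix}I-\lambda\Theta&E\\ \lambda O^\top C&O^\top P_0\end{pmatrix}.$$
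Only $T$ columns involve $\lambda$, so $\deg q\le T$. (This is the McMillan degree bound of linear systems theory.) Also $|q(0)|=\operatorname{vol}P_0\ge\alpha/n^k$.

Let $D_\lambda$ be the product of the $k$ smallest singular values of $G_\lambda$. The columns of $G_\lambda P(\lambda)$ have norm at most $1$, so by Hadamard's inequality
$$1\ge\operatorname{vol}(G_\lambda P(\lambda))\ge D_\lambda\operatorname{vol}P(\lambda)\ge D_\lambda|q(\lambda)|.$$
Put $\vartheta=n^ke^{3T/J}/\alpha$. We may assume $\vartheta\le1$, since otherwise the claimed bound is trivial. By (8), some set $\mathcal I$ of $T$ indices satisfies
$$\prod_{i\in\mathcal I}\prod_{j=1}^JD_{\lambda_{ij}}\le\vartheta^{TJ}.\tag{9}$$

*The probability of (9).* The number $D_\lambda^{-2}$ is the product of the $k$ largest eigenvalues of $(G_\lambda^\top G_\lambda)^{-1}$. It is therefore at most the sum of the $\binom{d+T}k$ principal minors of order $k$ of this matrix.

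By Jacobi's identity, each such minor is the Gram determinant of the complementary columns of $G_\lambda$ divided by the Gram determinant of all its columns. By Gram–Schmidt, this is a product of $k$ independent inverse $\chi^2$ variables, each with at least $3m/4$ degrees of freedom. By (R4), its $L_{m/4}$ norm is at most $(m/4)^{-k}$. Since $d+T\le m/4$, Minkowski's inequality gives $\mathbb ED_\lambda^{-m/2}\le1$.

The blocks $G_\lambda$ are independent. For fixed $\mathcal I$, Markov's inequality therefore bounds the probability of (9) by $\vartheta^{TJm/2}\le\vartheta^{n/8}$. There are at most $4^T$ sets $\mathcal I$. ∎

### Proof of Statement 2

*The ellipsoids.* By (6), $\nu_s(z)$ is within a factor $d^2$ of $\|z-(a_s,0)\|$. Also $\|a_{s'}-a_s\|\le2d^4\delta^{s+1}$ for $s'>s\ge0$. So all $\mathcal E_s$ lie in the open unit ball, and for $s'>s\ge1$
$$\nu_{s'}\le d^4\nu_s+\rho_s/8,\qquad\nu_s\le d^4\nu_{s'}+\rho_s/8.\tag{10}$$
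The second inequality gives $\mathcal E_{s+1}\subset\mathcal E_s$.

Let $z\notin\mathcal E_s$ and $s'>s$, and put $H=\delta^s\nu_s(z)^2>\Delta_s$. We have $c_{s'}-c_s\le\Delta_s/3\le H/3$. By (10), $\delta^{s'}\nu_{s'}(z)^2\le2d^{-2}H\le H/100$. Since $\|z\|\le1+d^2\nu_s(z)\le2\nu_s(z)/\rho_s$, the two Wigner terms have total modulus at most
$$10n\zeta^2\|z\|^2\le40n\zeta^2H/\Delta_s\le H/100.$$
Hence $\phi_s(z)-\phi_{s'}(z)\ge H/2>\zeta$.

In the maximum defining $\Phi_S$, a weight $\pi_{s'}>0$ would require $\phi_{s'}-\zeta\pi_{s'}\ge\phi_s-\zeta\pi_s$, which is now impossible. Thus $\Phi_S(z)=\Phi_s(z)$.

*Convexity and smoothness.* The eigenvalues of $\nabla^2\phi_s$ lie between $2\delta^sd^{-4}-10n\zeta^2>0$ and $2\delta d^4+10n\zeta^2\le1$. On the unit ball, $\|\nabla\phi_s\|\le1$ and the Wigner term has modulus at most $\zeta$.

As a function of the values $(\phi_1,\dots,\phi_S)$, the smoothed maximum is convex, nondecreasing and $\zeta^{-1}$-smooth, and its gradient is the optimal $\pi$. So $\Phi_S$ is convex. On the unit ball, $\nabla\Phi_S$ has norm at most $1$ and Lipschitz constant at most $1+S/\zeta$. Outside $\mathcal E_1$ we have $\Phi_S=\phi_1-\zeta/2$. Hence $\Phi_S$ is $(2S/\zeta)$-smooth everywhere.

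The first term of (7) is jointly convex, $1$-strongly convex in $y$ and $(9\kappa/16+1)$-smooth. The linear map $(x,y)\mapsto(x,\zeta^{-6}r)$ has squared norm at most $\kappa\zeta^{-12}$. So the second term is convex, with smoothness constant at most $2\kappa S\zeta\le1$. Therefore $F$ is $\kappa$-smooth. Since $|F(0,0)|\le1$ and $\|\nabla F(0,0)\|\le1$, the second property in the definition of $\mathcal F$ holds.

*The minimizers.* Fix $x\in Q_x$ and regard (7) as a function of $r$. It is $1$-strongly convex, and its gradient at $r=0$ has norm at most $\zeta^8$. So its minimizer has norm at most $\zeta^8$, which gives $\|y(x)\|\le2$. Moreover,
$$\zeta^{14}\Phi_S(x,0)-\zeta^{16}/2\le f(x)\le\zeta^{14}\Phi_S(x,0).$$
By (10), $\phi_s(a_S,0)\le c_s+\Delta_s/64+\zeta\le c_S+\zeta$ for $s<S$, and also $\phi_S(a_S,0)\le c_S+\zeta$. Thus $f_*\le\zeta^{14}(c_S+\zeta)$.

If $(x,0)\notin\mathcal E_S$, then $\Phi_S(x,0)\ge\phi_S(x,0)-\zeta/2\ge c_S+\Delta_S-3\zeta/2$. Consequently $f(x)-f_*\ge\zeta^{14}(\Delta_S-3\zeta)>\varepsilon$. ∎

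### Proof of Statement 3

*A bound for exact products.* Let $W$ be Wishart of order $d+1$ with $d$ degrees of freedom. We first show that, for any randomized procedure making $k+1$ adaptive products with $W$,
$$\mathbb P\big(\exists\,w\ne0\text{ in the span of the queries}:\ w^\top Ww\le4d^{-6}\|w\|^2\big)\le0.02.\tag{11}$$
We may fix the seed and take the queries orthonormal. The event is determined by the transcript. Let $\mathbb P'$ refer to the same experiment with $d+4$ degrees of freedom. By (R4) and Markov's inequality for $\operatorname{tr}W^{-1}$, the event has $\mathbb P'$-probability at most $2(d+1)d^{-6}$.

Iterating (R2), we see that the transcript is a function of pairs $(X_i,g_i)$, $i\le k+1$, and that only the laws of the $X_i$ differ between the two experiments. Under $\mathbb P$ the $X_i$ are independent $\chi^2_{m_i}$ variables with $m_i=d-i+1\ge3d/4$. The likelihood ratio is $d\mathbb P'/d\mathbb P=\prod_iX_i^2/(m_i(m_i+2))$. By (R4), its reciprocal has $\mathbb P$-expectation
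$$\prod_i\frac{m_i(m_i+2)}{(m_i-2)(m_i-4)}\le\exp\sum_i\frac8{m_i-4}\le e^5.$$
By Cauchy–Schwarz, the probability in (11) is at most $(2e^5(d+1)d^{-6})^{1/2}\le0.02$.

*Removing the conditioning.* By Markov's inequality for squared Frobenius norms, the first and third conditions in (6) fail with total probability at most $0.06$. Each row of $(\Gamma_s')^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$, so the second fails with probability at most $d\cdot d^{-3/2}\le1/4$. Thus (6) has probability at least $1/2$.

It therefore suffices to take $\Gamma_s,Z_s$ unconditioned and to bound by $0.025$ the probability of the following event $\mathcal A$: $\|\Gamma_s\|\le d^2$, and for some $t$ we have $\|z_t\|\le1$, $\nu_s(z_t)\le\rho_s$, and the $x$-rank of $z_1,\dots,z_t$ is at most $k$.

*Simulation.* Put $W=\Gamma_s^\top\Gamma_s$ and $w_0=(\delta^s,-a_{s-1})$. Then $\Gamma'_s(x-a_s)=\Gamma_s(w_0+(0,x))$. So the product $Ww_0$ determines $\phi_s(0)$ and $\nabla\phi_s(0)$. The Hessian of $\phi_s$ is
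$$\mathcal H=\mathcal H_0+\zeta^2Z_s,\qquad\mathcal H_0=2\delta^s\operatorname{diag}(\Gamma_s'^\top\Gamma'_s,\,I).$$
Let $e_j=(p_j,u_j)$ be as in Definition 2, and let $V_j$ be the span of the marked vectors among $p_1,\dots,p_j$. Then $\operatorname{dist}(p_j,V_j)\le\zeta^3$.

Since $\mathcal H$ is symmetric, all answers can be reconstructed from $Ww_0$ and the vectors $\xi_j=\Pi_j\mathcal He_j$. By (R3), given $\Gamma_s$ and $\xi_1,\dots,\xi_{j-1}$,
$$\xi_j\sim\mathcal N\big(\Pi_j\mathcal H_0e_j,\ \zeta^4(\Pi_j+e_je_j^\top)\big).$$
Define a modified process by replacing $p_j$, in the mean only, with its projection onto $V_j$. If $\|\Gamma_s\|\le d^2$, then $\|\mathcal H_0\|\le1$, and the mean moves by at most $\zeta^3$ within the range of $\Pi_j$. The covariance is at least $\zeta^4I$ on this range. So, given such $\Gamma_s$, the two processes differ in total variation by at most $\zeta$ per step, and by at most $T_0\zeta\le0.005$ in all.

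Stop the modified process just before it would mark a $(k+1)$-st vector. Until then it can be simulated with at most $k+1$ products with $W$, namely $Ww_0$ and $W(0,p_j)$ for the marked $p_j$.

Suppose that $\mathcal A$ occurs in this process. As $\|z_t\|\le1$, the $x$-part of $z_t$ lies within $\sqrt{T_0}\,\zeta^3$ of some $x'$ in the span of the marked vectors. Then $w=w_0+(0,x')$ lies in the span of the queries to $W$, has norm at least $\delta^s$, and satisfies
$$\|\Gamma_sw\|\le\rho_s+d^2\sqrt{T_0}\,\zeta^3\le2\rho_s\le2d^{-3}\|w\|.$$
By (11) this has probability at most $0.02$. Hence $\mathbb P(\mathcal A)\le0.025$. ∎

### Proof of Theorem 1

By Statement 2, the random function (7) is admissible. We show that, for every fixed seed, a method with $N\le ST_0/2$ calls succeeds on it with probability at most $0.11$. This suffices, because $ST_0=\Omega(d\sqrt\kappa\ln^2(1/\varepsilon)/\ln d)$.

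For the queries $(x_t,y_t)$, put $r_t=Ky_t-Bx_t$ and $z_t=(x_t,\zeta^{-6}r_t)$. For the output, put $z_{N+1}=(\hat x,0)$.

*Every window has small $x$-rank.* Let $\mathcal D$ be the event that some block of at most $T_0$ consecutive points among $z_1,\dots,z_N$ has $x$-rank at least $k$.

Fix the stages, a starting index and a string in $\{0,1\}^M$. Run the method from this index and state for $T_0$ calls, or until it stops. Each call can be answered with two products with $K$. Indeed, $Ky_t$ determines $z_t$, $F$ and $\nabla_xF$, while
$$\nabla_yF=K\big(r_t+\zeta^8\nabla_u\Phi_S(z_t)\big).$$
So this run is a procedure of the kind in Statement 1, with $T=2T_0$.

Each Gram–Schmidt vector $(p_j,u_j)$ of the block is a linear combination of the $z_t$. It therefore satisfies $Ky'_j-Bp_j=\zeta^6u_j$ for some $y'_j$ in the span of the queried $y_t$. Suppose that $k$ vectors $p_j$ are marked, and let $X$ and $Y$ have the corresponding columns $\zeta^{-6}p_j$ and $\zeta^{-6}y'_j$. The event of Statement 1 then occurs with $\alpha=\zeta^{-3k}$. Both $n^k$ and $e^{3T/J}$ are at most $\zeta^{-k}$, so its probability is at most $2\cdot4^Te^{-kn\ell/8}$.

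Since $k\ge d/5$, the memory assumption gives $M\le kn\ell/16$. A union bound over the starting index and the state, with $k\ge4$ and $\ell\ge20\ln16$, yields
$$\mathbb P(\mathcal D)\le N2^M\cdot2\cdot4^Te^{-kn\ell/8}\le2n\,4^ne^{-kn\ell/16}\le0.01.$$
Appending one point raises the $x$-rank by at most one. So outside $\mathcal D$, every block of at most $T_0$ consecutive points among $z_1,\dots,z_{N+1}$ has $x$-rank at most $k$.

*Most stages are slow.* Let $t_0=1$, and let $t_s$ be the first $t$ with $z_t\in\mathcal E_s$, or $\infty$ if there is none. These times are nondecreasing. By Statement 2, every call before time $t_s$ can be answered with $\Phi_s$ in place of $\Phi_S$. Hence $t_{s-1}$, and the state from which $z_{t_{s-1}}$ is chosen, are determined by $K$ and the stages before $s$.

Condition on these data, which are independent of $(\Gamma_s,Z_s)$. If $t_{s-1}<\infty$, continue the method from that time using $\Phi_s$. This is a procedure of the kind in Statement 3. It agrees with the true run up to and including the choice of $z_{t_s}$. Call stage $s$ *fast* if $t_s<t_{s-1}+T_0<\infty$. Statement 3 gives
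$$\mathbb P(\text{stage }s\text{ is fast and }\mathcal D\text{ does not occur})\le0.05.$$

If the method succeeds, then $t_S\le N+1$ by Statement 2. Thus $\sum_s(t_s-t_{s-1})\le ST_0/2$, and at least $S/2$ stages are fast. By Markov's inequality, the probability of success is at most $0.1+\mathbb P(\mathcal D)\le0.11$. ∎

### Proof of Theorem 2

Let $x_*$ minimize $f$ on $Q_x$. Put $\omega=d^{-8}$, $\rho=\omega\varepsilon/(12\kappa)$ and $\mathcal B=(1-2\rho)x_*+2\rho Q_x$. Since $f$ is $3\kappa$-Lipschitz, $f\le f_*+\omega\varepsilon$ on $\mathcal B$. By Section 2.2 and (4), only $\mathcal O(d\ln(1/\varepsilon))$ valid cuts can be made, and that many cuts occupy $\mathcal O(n)$ bits. By (3), all long vectors have norm $\mathcal O(\sqrt\kappa)$, so each occupies $\mathcal O(n\ln(1/\varepsilon))$ bits.

*Approach 1.* Each step costs $\mathcal O(\sqrt\kappa\ln(1/\varepsilon))$ calls and gives $\|\nabla_yF(c,y)\|\le\varepsilon/16$. By convexity,
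$$f(x')\ge F(c,y)+\langle\partial_xF(c,y),x'-c\rangle-\varepsilon/4\qquad(x'\in Q_x).$$
So either $F(c,y)\le f_*+\varepsilon/2$ or the cut is valid. The first case must occur within $\mathcal O(d\ln(1/\varepsilon))$ steps. It is enough to compare the observed values to within $\varepsilon/4$.

*Approach 2: the invariant.* We show that all cuts are valid and that
$$F(x_0,y_0)\le\bar f\le f_*+\Delta,\qquad F(x_i,y_i)\le f_*+3\Delta\quad(i=0,\dots,d).\tag{12}$$
Initially (12) holds by the Lipschitz condition. At termination it shows that $x_0$ is an $\varepsilon$-solution.

*The warm start.* For $x\in Q_x$, put $E(x)=\Delta+f(x)-f_*$. Split the barycentric coordinates into positive and negative parts, and consider
$$(x,y(x))+\sum_i\beta_i^-(x)(x_i,y_i)\qquad\text{and}\qquad\sum_i\beta_i^+(x)(x_i,y_i).$$
After division by $\sum_i\beta_i^+(x)\le b(x)$, these are convex combinations with the same $x$-part and with $F\le f_*+3E(x)$. By strong convexity, both $y$-parts are within $\sqrt{6E(x)}$ of the same inner minimizer. Hence
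$$\|y(x)-\bar y(x)\|\le5b(x)\sqrt{E(x)}.\tag{13}$$

Suppose that $b(x)\le24d^2$. Since $E(x)>\varepsilon$, (3) and (13) show that a probe achieves $\|y-y(x)\|\le\omega\sqrt{E(x)}/(130d^2\kappa)$. So $\|\nabla_yF(x,y)\|\le\omega\sqrt{E(x)}/(130d^2)$.

Let $x'\in Q_x$ satisfy $f(x')\le f_*+\Delta$. Then $E(x')\le2E(x)$, and (13), applied at $x$ and at $x'$, gives
$$\|y(x')-y-A(x'-x)\|\le130d^2b(x')\sqrt{E(x)}.$$
The subgradient inequality at $(x,y)$ therefore yields
$$f(x')\ge v+\langle g,x'-x\rangle-\omega\,b(x')E(x).\tag{14}$$
Below, $E$ denotes the value of $E(\cdot)$ at the probed point. The set $P$ contains the ball concentric with $\mathcal B$ of half its radius, and the $\beta_i$ are affine. Hence $b\le3b(p)$ on $\mathcal B$.

*Case 1.* Since $p=d\,(c+(p-c)/d)-(d-1)c$, we have $b(w)\ge b(p)/(2d)>12d$. So $x$ lies on the segment $[x_0,w]$, and $6d-1\le b(x)\le6d+1$. As $b\le1+2\sum_{i\ge1}|\beta_i|$, some $i\ge1$ has $|\beta_i(x)|\ge2$. An exchange thus preserves (12) and at least doubles the volume of the simplex $\operatorname{conv}(x_0,\dots,x_d)$.

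If instead $v>\bar f+2\Delta$, then $E\le2(v-\bar f)$. Inequality (14) at $x_0$ gives $\langle g,x-x_0\rangle\ge E/4$, and so
$$\langle g,w-x\rangle=\Big(\frac{b(w)}{6d}-1\Big)\langle g,x-x_0\rangle\ge\frac{b(p)E}{96d^2}.$$
For $x'\in\mathcal B$ we have $f(x')\le v$, so (14) gives $\langle g,x'-x\rangle\le3\omega b(p)E$. This is smaller than $\langle g,w-x\rangle$, and the cut is valid.

*Case 2.* Inequality (14) at the center of $\mathcal B$ gives $v\le f_*+h+25d^2\omega E$. Since $E\le\Delta+v-f_*$, we get $E\le2(\Delta+h)$.

If $h>\Delta/10$, then $E\le22h$. For $x'\in\mathcal B$, (14) gives
$$\langle g,x'-c\rangle\le73d^2\omega E\le h/d^2.$$
By the Minkowski–Radon inequality, $h/d^2\le\langle g,p'-c\rangle/d$, so the cut is valid.

If $h\le\Delta/10$, then $v\le f_*+\Delta/4$. The contracted points have values at most $f_*+\Delta$ before rounding, and at most $f_*+3\Delta/2$ after it. So (12) holds with $\Delta/2$. The contraction leaves $\beta(c)$ unchanged, and $\max_i|\beta_i(c)|\ge1/(d+1)$. The volume of the simplex thus falls by a factor of at most $4^d(d+1)$.

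*Counting.* There are $\mathcal O(\ln(1/\varepsilon))$ contractions. No simplex in $Q_x$ has more than $2^d$ times the initial volume, so there are $\mathcal O(d\ln(1/\varepsilon))$ exchanges. Together with the cuts, this gives $\mathcal O(d\ln(1/\varepsilon))$ probes of $\mathcal O(\sqrt\kappa\ln(d\kappa))$ calls each. At any moment, $d+\mathcal O(1)$ long vectors are stored. ∎
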